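# Beyond 1 − 1/e: A Bandit Algorithm for Recommendations to Users with Arbitrary Tastes

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider recommending $k$ out of $n$ articles so that as many users as possible find one they like. For any fixed $\epsilon>0$, we give an online algorithm that earns a $1-\epsilon$ fraction of the optimal reward, minus an additive loss of $\exp(k^{0.293}\,\mathrm{polylog}\,n)$. For every $k$, the loss is also at most $\exp(O(n^{0.185}))$. It does not grow with time. The guarantee holds for every sequence of users, and the algorithm only observes whether a click occurred. The result concerns the cost of learning; the algorithm is not computationally efficient.

## 1 Introduction

A news site has room for a few articles on its front page, and its readers disagree about which ones are interesting. A visit succeeds if the reader likes at least one of them. The value of a page therefore depends on how tastes overlap, and the site has to learn about these overlaps from the pages it displays.

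Online algorithms for this problem are usually measured against $(1-\frac1e)OPT$. The main theorem of (Kohli, Salek, and Stoddard 2013), for instance, asserts a reward of $(1-\frac1e)OPT-O(kn\log T)$ over $T$ visits. The factor $1-\frac1e$ is inherited from the hardness of offline optimization. It does not tell us how many visits are needed to *learn* a nearly optimal page.

Treating every page as a bandit arm takes about $\binom nk$ visits. Approximate inclusion–exclusion lowers this to $\exp(\tilde O(\sqrt k))$, because the value of a page is nearly determined by its subsets of size about $\sqrt k$. We go further by giving up a few slots on the page. These slots cover the users who make estimation difficult. The remaining users are described by smaller problems of the same kind, which we solve recursively.

### 1.1 Our Contributions

For every $\gamma>1-1/\sqrt2\approx0.2929$, we obtain the ratio $1-\epsilon$ with additive loss

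$$\exp\Big(\epsilon^{-2}\min\big\{k^{\gamma},\sqrt{n/k}\big\}\,\mathrm{polylog}\,n\Big).$$

Compared with the theorem of (Kohli, Salek, and Stoddard 2013), the ratio is nearly one, the loss is independent of $T$, and the users need not be stochastic. We also use only feedback on the set as a whole, a setting those authors left open. The price is a much larger dependence on $n$ and $k$, so the known $1-\frac1e$ guarantees remain better over short horizons.

The main technical step is a recursive approximation of the abandonment indicator (Lemmas 3–5). Each level improves an exponent $a$ to $(1+a)/(3+a)$, a map with fixed point $\sqrt2-1$. The spare slots then improve $a$ to $a/(1+a)$.

## 2 Previous Work

The ranked bandit algorithm of (Radlinski, Kleinberg, and Joachims 2008) has ratio $1-\frac1e$ and loss $O(k\sqrt{nT\log n})$. With set-level feedback, (Pasteris et al. 2024) obtain ratio $1-(1-\frac1k)^k$ and loss $\tilde O(\sqrt{knT})$. (Nikolaou and Terzi 2026) obtain ratio $1-\frac1e$ and loss $O(k\sqrt{nT\log(n/k)})$ for all monotone submodular rewards. A constant improvement over $1-\frac1e$ is NP-hard even offline (Feige 1998).

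(Simchowitz, Jamieson, and Recht 2016) show that identifying the exact optimum can require searching all $\binom nk$ sets, on instances whose gaps are exponentially small in $k$. Approximate inclusion–exclusion is due to (Linial and Nisan 1990) and (Kahn, Linial, and Samorodnitsky 1996). Its exponent $\sqrt k$ is optimal for estimating a union from intersection queries, even adaptive ones (Gao and Gao 2026).

The closest work in technique is (Diakonikolas, Kane, and Ren 2025), which agnostically learns disjunctions from fully observed examples in time $\exp(\tilde O(n^{1/3}))$. It combines polynomial approximation with deleting the coordinates of a guessed negative example, a step also found in (Babai, Frankl, and Simon 1986). Our demotion step is that idea.

We borrow several other tools. Our weight updates follow Winnow (Littlestone 1988), and we count their outcomes as in the container method (Kleitman and Winston 1982). Extrapolation from a random subset is familiar from population recovery (Moitra and Saks 2013), and dependency neighborhoods from Poisson approximation (Arratia, Goldstein, and Gordon 1989). The conversions between one-sided approximations come from (Bazzi 2009) and (Razborov 2009). The determinant argument is standard for linear bandits (Abbasi-Yadkori, Pál, and Szepesvári 2011). Finally, we use exponential weights (Auer et al. 2002) with exploration chosen by a minimax problem, in the spirit of (Lattimore and Szepesvári 2020).

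## 3 Problem Formalization

There are $n\ge3$ articles, forming a set $N$, and $1\le k\le n$ slots. We identify a user with the set $A\subseteq N$ of articles that the user finds relevant. Let $X_i(A)$ be the indicator of $i\in A$. Displaying $S$ earns

$$F(S,A)=\begin{cases}1&\text{if }S\cap A\neq\emptyset,\\0&\text{otherwise.}\end{cases}$$

An unknown sequence $A^1,\dots,A^T$ is fixed in advance. At time $t$ the algorithm displays a set $S^t$ of at most $k$ articles and observes only $F(S^t,A^t)$. The benchmark is

$$OPT=\max_{|S|\le k}\sum_{t=1}^TF(S,A^t).$$

Guarantees in this model carry over to that of (Kohli, Salek, and Stoddard 2013). For i.i.d. users, condition on the sequence and note that an expected maximum is at least the maximum expectation. If exactly $k$ articles must be shown and individual clicks are visible, pad the set and ignore clicks on the padding.

Throughout, fix $\gamma>1-1/\sqrt2$ and $0<\epsilon\le\frac14$, and put

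$$\kappa=\min\{k^\gamma,\sqrt{n/k}\},\qquad\lambda=\lceil\ln n\rceil .$$

From here on, $\tilde O$ hides a factor $C\lambda^C$, where $C$ depends only on $\gamma$.

## 4 The Online Problem

An online algorithm cannot test every set, so it needs a small collection of statistics from which all sets can be judged. We first explain why the click rates of single articles are not enough. We then describe the collection that we use.

### 4.1 Independent Bandit Approach

The algorithm of (Kohli, Salek, and Stoddard 2013) aims at the $k$ articles with the highest click rates. Its analysis asserts that this set is a $(1-\frac1e)$-approximation. That step is incorrect.

Take $n=2k$. With probability $\frac2{k+2}$ the user is $\{1,\dots,k\}$. For each $j\le k$, with probability $\frac1{k+2}$ the user is $\{k+j\}$. The $k$ most popular articles earn $\frac2{k+2}$, while $\{1,k+1,\dots,2k-1\}$ earns $\frac{k+1}{k+2}$. The ratio is $\frac{2}{k+1}$, which is below $1-\frac1e$ for $k\ge3$. The correlation gap invoked there limits how much correlations can raise the value of a set, but they can lower it by much more. We use no result from that analysis.

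### 4.2 Surrogate Bandit Approach

Let $\mathcal S$ be the family of sets of size $k-\lfloor\epsilon k\rfloor$. A *plan of size $M$* consists of:

- a nonempty family $\mathcal Q$ of at most $M$ probe sets, each of size at most $k$;
- for each $S\in\mathcal S$, a completion $S^+\supseteq S$ of size at most $k$;
- coefficients $c_{S,Q}\in[-M,M]$ such that, for every $S\in\mathcal S$ and every user $A$,

$$\phi_S(A):=\sum_{Q\in\mathcal Q}c_{S,Q}F(Q,A)\ \ge\ F(S^+,A).$$

We call $\phi_S$ the *surrogate* of $S$ and $\beta_S(A)=\phi_S(A)-F(S^+,A)$ its *bias*. Note that $\beta_S(\emptyset)=0$. The following offline statement is proved in Section 5.

**Proposition 1.** *There is an $M$ with $\ln M=\tilde O(\epsilon^{-2}\kappa)$ such that, for every distribution $D$ on users, some plan of size $M$ has $E_D[\beta_S]\le\epsilon/n$ for all $S\in\mathcal S$.*

The algorithm does not need to know a distribution on users. Fix a distribution $\nu$ on $\mathcal S$, and consider the zero-sum game in which one player picks a plan, the other picks a user $A$, and the first pays $E_{S\sim\nu}[\beta_S(A)]$. There are finitely many users, and the payoff vectors of plans form a compact set. By Proposition 1 and the minimax theorem, there is a random plan of size $M$ such that

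$$E_{\rm plan}\,E_{S\sim\nu}[\beta_S(A)]\le\epsilon/n\qquad\text{for every }A.\tag{1}$$

**Algorithm 1** Surrogate Bandit

Set $H=M^2/\epsilon$ and $\eta=\epsilon/(nH^2)$. For $t=1,2,\dots$:

1. Let $\nu_t(S)\propto\exp\big(\eta\sum_{t'<t}\hat g_{t'}(S)\big)$ on $\mathcal S$.
2. Draw a random plan that satisfies (1) for $\nu_t$.
3. With probability $1-\epsilon$, draw $S\sim\nu_t$, display $S^+$, and set $\hat g_t\equiv0$.
4. Otherwise display a uniformly random $Q\in\mathcal Q$, and set $\hat g_t(S)=|\mathcal Q|\,c_{S,Q}F(Q,A^t)/\epsilon$ for all $S$.

**Theorem 1.** *For every $\gamma>1-1/\sqrt2$ there is a constant $C$ such that, for all $T$ and all sequences of users, Algorithm 1 satisfies*

$$E\Big[\sum_{t=1}^TF(S^t,A^t)\Big]\ge(1-4\epsilon)\,OPT-\exp\Big(C\epsilon^{-2}\min\{k^\gamma,\sqrt{n/k}\}\ln^Cn\Big).$$

*Proof.* Let $T_+$ be the number of nonempty users. The $n$ singletons together cover all of them, so $T_+\le n\,OPT$. A random subset of size $k-\lfloor\epsilon k\rfloor$ of an optimal $k$-set keeps each covered user with probability at least $1-\epsilon$. Hence some $S^*\in\mathcal S$ earns at least $(1-\epsilon)OPT$.

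We have $|\hat g_t|\le H\le1/\eta$, and $\hat g_t\equiv0$ when $A^t=\emptyset$. The usual analysis of exponential weights, based on $e^x\le1+x+x^2$ for $|x|\le1$, gives

$$\sum_t\hat g_t(S^*)\le\sum_tE_{S\sim\nu_t}[\hat g_t(S)]+\frac{\ln|\mathcal S|}{\eta}+\eta H^2T_+ .$$

Given the past and the current plan, $\hat g_t(S)$ has mean $\phi_S(A^t)\ge F(S,A^t)$. So the left side has expectation at least $(1-\epsilon)OPT$.

Let $V=E\sum_tE_{S\sim\nu_t}[F(S^+,A^t)]$. By (1), the first sum on the right has expectation at most $V+\epsilon T_+/n$. Also $\eta H^2=\epsilon/n$ and $\ln|\mathcal S|\le n$. Therefore

$$V\ge(1-3\epsilon)OPT-n^2M^4/\epsilon^3 .$$

The algorithm earns at least $(1-\epsilon)V$ in expectation, and the bound on $M$ completes the proof. □

Since $n=k\cdot(n/k)\ge\kappa^{1/\gamma+2}$, the choice $\gamma=0.293$ gives $\kappa\le n^{0.1848}$. For fixed $\epsilon$, the loss is therefore $\exp(O(n^{0.185}))$ for every $k$.

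## 5 Constructing the Plans

**Notation.** Let $z_S=1-F(S,\cdot)$ be the abandonment indicator, so that $z_Sz_Q=z_{S\cup Q}$. The $z_Q$ are the monomials in the variables $1-X_i$, so every function on users has a unique expansion $p=\sum_Qc_Qz_Q$. Its *degree* is the largest $|Q|$ that occurs, and its *norm* is $\|p\|=\sum_Q|c_Q|$. The norm is submultiplicative, $|p|\le\|p\|$ pointwise, and $\|X_i\|=2$.

For a set or sequence $R$, write $X_R=\prod_{i\in R}X_i$. Splitting users by their first relevant article in $S$ gives

$$z_S=1-\sum_{i\in S}X_i\,z_{S_{<i}},\qquad S_{<i}=\{j\in S:j<i\}.\tag{2}$$

The letter $\mu$ denotes a nonnegative measure on users of total mass at most one, and $\mu(p)$ is the integral of $p$. Inequalities between functions hold at every user, including those outside the support of $\mu$.

We begin with a standard polynomial from approximate inclusion–exclusion.

**Lemma 1.** *Let $\ell,u\ge1$ be integers and let $d=6\lambda u\ell$. For every $S$ there is a function $P_S\ge0$ of degree at most $d$ and norm at most $n^{2d}$ such that $P_S(A)=1$ if $A\cap S=\emptyset$, and $P_S(A)\le n^{-\ell}$ if $1\le|A\cap S|\le u^2\ell$.*

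*Proof.* Let $s=u^2\ell$ and let $\mathsf T_u$ be the Chebyshev polynomial of degree $u$. Put $P_S(A)=P(|A\cap S|)$, where

$$P(x)=\prod_{j=1}^{\ell}\Big(1-\frac xj\Big)^2\cdot\left(\frac{\mathsf T_u(1+2(\ell-x)/s)}{\mathsf T_u(1+2\ell/s)}\right)^{4\ell\lambda}.$$

Then $P(0)=1$, and $P$ vanishes at $1,\dots,\ell$. The denominator is at least $3$, because $\mathsf T_u(1+y)\ge1+u^2y$ for $y\ge0$. For $\ell\le x\le\min\{s,n\}$ the numerator lies in $[-1,1]$, so $P(x)\le n^{2\ell}3^{-4\ell\lambda}\le n^{-\ell}$.

Finally, $P$ is a product of at most $d$ factors $1-x/x_0$ with $x_0\ge1$. After substituting $x=\sum_{i\in S}X_i$, each factor has norm at most $1+2n\le n^2$. □

**Summarizing a set by weights.** Fix $\mu$, positive integers $m,r,\ell$, and reals $b,\theta>0$. For a probability vector $w$ on $N$, write $w(A)=\sum_{i\in A}w_i$. Let $\mu_w$ be the restriction of $\mu$ to users with $w(A)\le4\theta$. For a sequence $R$ of fewer than $r$ articles, define

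$$\pi_R(i)=\frac{\mu_w(X_RX_i)}{\mu_w(X_R)},\qquad\Pi_R(i)=\sum_{R'\text{ prefix of }R}\pi_{R'}(i).$$

Here $0/0=0$, and the prefixes include the empty sequence and $R$ itself. The definition of $\mu_w$ gives $\sum_iw_i\pi_R(i)\le4\theta$, so

$$\sum_iw_i\Pi_R(i)\le4r\theta.\tag{3}$$

A *test* for $w$ is a level set $U=\{i:\Pi_R(i)>x\}$ with $x\ge0$. There are at most $n^{r+1}$ nonempty tests. We say that:

- $w$ *fits* $S$ if $|S\cap U|\le2m\,w(U)+b$ for every test $U$;
- $w$ is *safe* for $S$ if $\mu\{A:A\cap S=\emptyset,\ w(A)>\theta\}\le n^{-\ell}$.

**Lemma 2.** *There is a family $\mathcal W$ with $\ln|\mathcal W|=\tilde O(rm/b)$ that contains a fitting vector for every $S$ with $1\le|S|\le m$. There is also a family with $\ln|\mathcal W|=\tilde O(rm/b+\ell/\theta)$ that contains a fitting and safe vector for every such $S$.*

*Proof.* Start with the uniform vector and track $\Phi=\frac1{|S|}\sum_{i\in S}\ln(1/w_i)$. It starts at $\ln n$ and is never negative.

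If a test $U$ violates the fitting condition, *promote*: double the weights on $U$ and normalize. The change in $\Phi$ is at most

$$w(U)-(\ln2)\big(2w(U)+b/m\big)\le-\frac b{2m}.$$

For safety, first attach to each $w$ a list of at most $n^{\ell+1}$ users. We require the list to meet every event of the form $\{A:A\cap S'=\emptyset,\ w(A)>\theta\}$ that has mass above $n^{-\ell}$. There are at most $2^n$ such events. A list sampled from the normalized $\mu$ misses each with probability at most $e^{-n}$, so a suitable list exists.

If $w$ is unsafe for $S$, *demote*: take a listed user $A$ with $A\cap S=\emptyset$ and $w(A)>\theta$, set the weights on $A$ to zero, and normalize. The weights on $S$ stay positive, and $\Phi$ changes by $\ln(1-w(A))\le-\theta$.

The process stops after at most $2m\lambda/b$ promotions and $\lambda/\theta$ demotions. Given the current vector, a promotion is described by $O(r\lambda)$ bits and a demotion by $O(\ell\lambda)$ bits, without reference to $S$. Counting descriptions proves the second claim. Using only promotions proves the first. □

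**Neighborhoods and chains.** Suppose that $w$ fits $S$. Put $h=8mr\theta/b$ and define the *neighborhood*

$$\Gamma(R)=\{i\in S:\Pi_R(i)>h\}.$$

These are the articles of $S$ that are strongly associated with $R$. Neighborhoods can only grow when $R$ is extended. By (3), the test $\{\Pi_R>h\}$ has weight at most $b/(2m)$, so

$$|\Gamma(R)|\le2b.\tag{4}$$

A *chain* is a sequence $(i_1,\dots,i_j)$ of at most $r$ distinct articles of $S$, each lying outside the neighborhood of the sequence before it. Because $\Pi_R$ accumulates over prefixes, a single neighborhood of size $2b$ controls a whole chain.

**Lemma 3.** *If $w$ fits $S$, then $\sum_R\mu_w(X_R)\le(16m\theta)^r$, where the sum is over chains of length $r$.*

*Proof.* For a chain $R$ of length less than $r$, let $\rho(R)$ be the sum of $\pi_R(i)$ over all $i$ that extend it to a chain.

Consider a chain $R=(i_1,\dots,i_r)$ with proper prefixes $R_0,\dots,R_{r-1}$. For each $i\in S$, the indices $j$ with $i\notin\Gamma(R_j)$ form an initial segment. The sum of $\pi_{R_j}(i)$ over that segment is at most $\min\{h,\Pi_{R_{r-1}}(i)\}$. Hence, by fitting and (3),

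$$\sum_{j<r}\rho(R_j)\le\int_0^h\big|S\cap\{\Pi_{R_{r-1}}>x\}\big|\,dx\le8mr\theta+bh=16mr\theta.$$

The AM–GM inequality gives $\prod_{j<r}\rho(R_j)\le(16m\theta)^r$. If $\mu_w(X_R)>0$, it follows that

$$\mu_w(X_R)\le\prod_{j<r}\pi_{R_j}(i_{j+1})\le(16m\theta)^r\prod_{j<r}\frac{\pi_{R_j}(i_{j+1})}{\rho(R_j)}.$$

The last product is the probability of producing $R$ when each extension is chosen in proportion to $\pi$. These probabilities sum to at most one. □

The next lemma approximates $z_S$ by a function whose norm is bounded in terms of $r$ alone, even when its degree is much larger than $r$. This is what makes recursion profitable.

**Lemma 4.** *Let $0<\tau\le1$, and suppose that $r$ is even and*

$$r\ge400\max\{\lambda^4\ell/\tau,\ m\theta\tau\}.\tag{5}$$

*If $w$ fits $S$, then there is a function $p\le z_S$ with*

$$\deg p\le4\tau b+4r\lambda,\qquad\|p\|\le n^{4r},\qquad\mu_w(z_S-p)\le3n^{-\ell}.$$

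*Proof.* We approximate abandonment on a random subset of $S$ and then extrapolate. Give each $i\in S$ an independent uniform label $\xi_i\in[0,1]$, and let $S'=\{i\in S:\xi_i\le\tau\}$.

*Expansion.* We generate sequences $R$ together with sets $Y_R$, starting from $Y_\emptyset=S'$. If $R$ has been generated and $|R|<r$, put $B_R=Y_R\cap\Gamma(R)$. For each $i\in Y_R\setminus\Gamma(R)$, generate the extension $Ri$ with

$$Y_{Ri}=B_R\cup\{j\in Y_R:\xi_j<\xi_i\}.$$

Apply (2) to $Y_R\setminus B_R$ in label order and multiply by $z_{B_R}$. This gives

$$z_{Y_R}=z_{B_R}-\sum_{i\in Y_R\setminus\Gamma(R)}X_i\,z_{Y_{Ri}}.$$

Iterating, and using that $r$ is even, we obtain

$$z_{S'}=q+\sum_{|R|=r}X_Rz_{Y_R},\qquad q=\sum_{|R|<r}(-1)^{|R|}X_Rz_{B_R},$$

where both sums are over generated sequences. In particular $q\le z_{S'}$, and $\|q\|\le\sum_{j<r}(2n)^j\le n^{2r}$.

Since $B_R\subseteq\Gamma(R)\subseteq\Gamma(Ri)$, any article that follows $i$ in a generated sequence has a smaller label than $i$. So every generated sequence is a chain with decreasing labels, all at most $\tau$. A fixed chain of length $r$ has such labels with probability $\tau^r/r!$. By Lemma 3 and (5),

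$$E\,\mu_w(z_{S'}-q)\le\frac{(16m\theta\tau)^r}{r!}\le\Big(\frac{16e\,m\theta\tau}r\Big)^r\le e^{-r}.$$

*Degree.* We have $B_R\subseteq S'\cap\Gamma(R)$, and (4) gives $E\,e^{|S'\cap\Gamma(R)|}\le e^{4\tau b}$. Apply Markov's inequality and a union bound over at most $n^r$ sequences. Except with probability $n^re^{-2r\lambda}\le e^{-r}$, every $B_R$ has size at most $4\tau b+2r\lambda$.

On the exceptional event, replace $q$ by zero. Let $\bar q$ be the expectation of the result, and let $\bar z=E\,z_{S'}=(1-\tau)^{|A\cap S|}$. Then

$$\bar q\le\bar z,\qquad\mu_w(\bar z-\bar q)\le2e^{-r},\qquad\|\bar q\|\le n^{2r},\qquad\deg\bar q\le r+4\tau b+2r\lambda.$$

*Extrapolation.* Apply Lemma 1 with $u=\lceil18\lambda^2/\tau\rceil$. Then $d\le114\lambda^3\ell/\tau$, so $r\ge3\lambda d$. If $|A\cap S|>u^2\ell$, then $\bar z\le e^{-\tau u^2\ell}\le n^{-3d}$, while $P_S\le n^{2d}$. Combining this with Lemma 1 gives, at every user,

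$$z_S\le P_S\bar z\le z_S+n^{-\ell}.$$

Take $p=P_S\bar q-n^{-\ell}$. Since $P_S\ge0$, we have $p\le z_S$ and

$$\mu_w(z_S-p)\le n^{2d}\cdot2e^{-r}+n^{-\ell}\le3n^{-\ell}.$$

The bounds on the degree and norm follow from $2d\le r$. □

**Dictionaries.** A $(\mu,m,\ell)$-*dictionary* of *cost* $L$ and *width* $W$ is a family of at most $e^L$ sets, each of size at most $W$, with the following property. For every $B$ with $|B|\le m$, there are functions $p_B^-\le z_B\le p_B^+$ that use only monomials $z_Q$ with $Q$ in the family, have norm at most $e^L$, and satisfy $\mu(|p_B^\pm-z_B|)\le n^{-\ell}$.

Suppose that $\deg p\le m'$ and $\|p\|\le n^{4r}$, and that we have a $(\mu,m',5r)$-dictionary of cost $L$. Replace each monomial $z_B$ of $p$ by $p_B^-$ if its coefficient is positive, and by $p_B^+$ otherwise. The result $\hat p$ uses only dictionary sets and satisfies

$$\hat p\le p,\qquad\mu(p-\hat p)\le n^{-r},\qquad\|\hat p\|\le n^{4r}e^L.\tag{6}$$

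Define $a_0=1$ and $a_{j+1}=(1+a_j)/(3+a_j)$. This map is an increasing contraction on $[0,1]$, so the sequence $1,\frac12,\frac37,\frac5{12},\dots$ decreases to its fixed point $\sqrt2-1$.

**Lemma 5.** *For each $j$ and all $\mu,m,\ell$, there is a $(\mu,m,\ell)$-dictionary of cost $\tilde O(\ell+m^{a_j}\ell^{1-a_j})$ and width $\tilde O(m)$. Here the hidden constants depend only on $j$.*

*Proof.* The family of all sets of size at most $m$ has cost $\tilde O(m)$. This settles $j=0$, and also the case $m\le\ell$ for every $j$.

Assume the lemma for $a=a_j$, and let $m>\ell$. It is enough to reach error $n^{3-\ell}$, since we may afterwards replace $\ell$ by $\ell+3$. Write $m=\ell x^{3+a}$ and choose

$$\tau=1/x,\qquad\theta=x^{-1-a},\qquad b=\ell x^3 .$$

Let $r$ be the least even integer that is at least $400\lambda^4\ell x$. Since $m\theta\tau=\ell x$, condition (5) holds. Our target cost is $\tilde O(L)$, where $L=\ell x^{1+a}=m^{a_{j+1}}\ell^{1-a_{j+1}}$.

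Lemma 2 supplies a family $\mathcal W$ of fitting and safe vectors with $\ln|\mathcal W|=\tilde O(L)$. The degree bound of Lemma 4 is at most an integer $m'=\tilde O(\ell x^2)$. By induction, there is a $(\mu,m',5r)$-dictionary of width $\tilde O(m)$ and cost

$$\tilde O\big(\ell x+(\ell x^2)^a(\ell x)^{1-a}\big)=\tilde O(L).$$

*A cutoff for each vector.* Lemma 4 gives no error bound on users with $w(A)>4\theta$, so we filter them out. For $w\in\mathcal W$, draw $v=\lceil15r\lambda/\theta\rceil=\tilde O(m)$ articles independently from $w$. Let $\chi_w(A)$ be the indicator that at most $2v\theta$ of the draws lie in $A$.

Call $A$ *misjudged* if $w(A)\le\theta$ and $\chi_w(A)=0$, or if $w(A)>4\theta$ and $\chi_w(A)=1$. By Chernoff bounds, each user is misjudged with probability at most $e^{-v\theta/3}\le n^{-5r}$. Fix draws for which the misjudged users have mass at most $n^{-5r}$.

If $Q$ is the set of drawn articles, then $\chi_w=\sum_JX_Jz_{Q\setminus J}$. The sum is over those $J\subseteq Q$ that account for at most $2v\theta\le32r\lambda$ draws. So $\chi_w$ has degree at most $v$, and its norm and number of monomials are $\exp(\tilde O(r))$.

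*The approximations.* For $S=\emptyset$ use the constant $1$. Otherwise take $w\in\mathcal W$ fitting and safe for $S$, take $p$ from Lemma 4 and $\hat p$ from (6), and set $p_S^-=\chi_w\hat p$. Then

$$z_S-p_S^-=(1-\chi_w)z_S+\chi_w(z_S-p)+\chi_w(p-\hat p).$$

All three terms are nonnegative. By safety, the first has integral at most $n^{-\ell}+n^{-5r}$. By Lemma 4, the second has integral at most $3n^{-\ell}+n^{-5r}(1+n^{4r})$. By (6), the third has integral at most $n^{-r}$. The total is at most $8n^{-\ell}$.

By (2), the function $p_S^+=1-\sum_{i\in S}X_i\,p^-_{S_{<i}}$ is at least $z_S$. Its error is at most $8n^{1-\ell}\le n^{3-\ell}$.

Every nonconstant monomial used is the product of a monomial of some $\chi_w$, a monomial from the inner dictionary, and at most one further variable. There are $\exp(\tilde O(L))$ such products, each of degree $\tilde O(m)$. The norms are also $\exp(\tilde O(L))$. □

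When $k$ is large, the spare slots can cover nearly all users who like many articles. A different dictionary then becomes useful.

**Lemma 6.** *If $s>0$ and $\mu\{A:|A|>s\}\le n^{-6\ell}$, then there is a $(\mu,m,\ell)$-dictionary of cost $\tilde O(\ell+\sqrt{s\ell})$ and width $2m+3$.*

*Proof.* Let $\delta=n^{-3\ell}$. Apply Lemma 1 with $3\ell$ in place of $\ell$ and with $u=\lceil\sqrt{s/\ell}\,\rceil$, so that $d=\tilde O(\ell+\sqrt{s\ell})$. In $L_2(\mu)$, each $z_B$ is at squared distance at most $2\delta^2$ from $\mathbf 1[|A|\le s]\,P_B$. These functions lie in a common subspace $\mathcal V$ of dimension at most $(n+1)^d$. So $v_B=z_B/(2\delta)$ is at squared distance at most $\frac12$ from $\mathcal V$.

Choose sets $B_1,B_2,\dots$ of size at most $m$ as follows. After $J$ choices, form the operator $K_J=I+\sum_{j\le J}v_{B_j}\otimes v_{B_j}$ on $L_2(\mu)$. If some $B$ has $\langle v_B,K_J^{-1}v_B\rangle>1$, choose it next. Otherwise stop.

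Each choice at least doubles the determinant. Hadamard's inequality, in an orthonormal basis adapted to $\mathcal V\oplus\mathcal V^\perp$, gives

$$2^J\le\det K_J\le(1+J/\delta^2)^{\dim\mathcal V}e^{J/2}.$$

Since $\ln(1+x)\le\sqrt x$, the process stops with $J\le30(\dim\mathcal V/\delta)^2=\exp(\tilde O(d))$.

For any $B$ of size at most $m$, put $y=K_J^{-1}v_B$ and $c_j=\langle y,v_{B_j}\rangle$. Then

$$v_B=y+\sum_jc_jv_{B_j},\qquad\langle y,y\rangle+\sum_jc_j^2=\langle y,K_Jy\rangle\le1 .$$

Thus $\tilde z_B=\sum_jc_jz_{B_j}$ satisfies $\|\tilde z_B\|\le J$ and $\mu((z_B-\tilde z_B)^2)\le4\delta^2$.

Following (Razborov 2009), set $p_S^+=(1-\sum_{i\in S}X_i\tilde z_{S_{<i}})^2$. Checking the cases $z_S=1$ and $z_S=0$ with (2) shows that

$$p_S^+-z_S=\Big(\sum_{i\in S}X_i\,(z_{S_{<i}}-\tilde z_{S_{<i}})\Big)^2 .$$

So $p_S^+\ge z_S$, with error at most $4n^2\delta^2$. By (2) again, $p_S^-=1-\sum_{i\in S}X_i\,p^+_{S_{<i}}$ is at most $z_S$, with error at most $4n^3\delta^2\le n^{-\ell}$.

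Each set used is a union of at most two of the $B_j$ and at most three further articles. The number of such sets and the norms are polynomial in $n$ and $J$. □

**Filling the spare slots.** In Lemma 5 we paid for demotions so that users with large $w(A)$ could be discarded. At the outermost level we can instead display articles that cover those users.

*Proof of Proposition 1.* Since $a_j/(1+a_j)\to1-1/\sqrt2$, we can fix $a=a_j$ with $a/(1+a)\le\gamma$. Let $C_0$ be a sufficiently large constant depending on $\gamma$.

If $k\le\epsilon^{-2}\lambda^{C_0}$, take $\mathcal Q=\mathcal S$, $S^+=S$ and $\phi_S=F(S,\cdot)$. This plan has no bias, and $\ln|\mathcal Q|\le k\lambda=\tilde O(\epsilon^{-2})$. So assume $k>\epsilon^{-2}\lambda^{C_0}$. In particular $1/\epsilon\le\sqrt k$.

*Parameters.* Let $g=\lfloor\epsilon k/2\rfloor\ge\epsilon k/4$. Set $m=k$, $\ell=6$ and $\tau=\epsilon/(3200\lambda)$. Let $r$ be the least even integer that is at least $400\lambda^4\ell/\tau$, and let $\theta=2r\lambda/g$. Then $m\theta\tau\le r/400$, so (5) holds. Also $r=\tilde O(1/\epsilon)$.

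Let $\bar D$ be the equal mixture of $D$ and the empty user, and let $s=30r\lambda n/g$. A user with $|A|>s$ avoids $g$ uniform draws with probability at most $n^{-30r}$. So there is a set $G_0$ of size at most $g$ for which the measure $\mu=z_{G_0}\bar D$ satisfies $\mu\{|A|>s\}\le n^{-30r}$.

Put $b=y/\tau$, with $y$ chosen below. Lemma 2 gives a family $\mathcal W$ of fitting vectors with $\ln|\mathcal W|=\tilde O(k/y)$. The degree in Lemma 4 is at most $m'=\lceil4y+4r\lambda\rceil$. There are two ways to obtain a $(\mu,m',5r)$-dictionary.

- If $\kappa=k^\gamma$, take $y=k^{1/(1+a)}$. Then $k/y\le k^\gamma$ and $\sqrt k\le y\le k^{0.71}$, so $m'=\tilde O(y)$. Lemma 5 gives cost $\tilde O(\epsilon^{-1}k^\gamma)$ and width $\tilde O(k^{0.71})$.
- Otherwise take $y=k/20$. Lemma 6 gives cost $\tilde O(r+\sqrt{sr})=\tilde O(\epsilon^{-2}\sqrt{n/k})$ and width at most $0.4k+\tilde O(\sqrt k)$.

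The hidden constants here do not depend on $C_0$, so for large $C_0$ the width is at most $k/2$. In both cases, the cost and $\ln|\mathcal W|$ are $\tilde O(\epsilon^{-2}\kappa)$.

*Completions.* A user with $w(A)>4\theta$ avoids $g$ draws from $w$ with probability at most $e^{-4\theta g}\le n^{-5r}$. So for each $w\in\mathcal W$ we can fix a set $G_w$ of size at most $g$ with

$$\mu\{A:A\cap G_w=\emptyset,\ w(A)>4\theta\}\le n^{-5r}.$$

Given $S\in\mathcal S$, choose $w\in\mathcal W$ that fits it. Let $G=G_0\cup G_w$ and $S^+=S\cup G$. Then $|S^+|\le k$, because $2g\le\lfloor\epsilon k\rfloor$.

*Surrogates.* Take $p$ from Lemma 4 and $\hat p$ from (6), and put $\psi=1-z_G\hat p$. Since $\hat p\le z_S$, we have $\psi\ge F(S^+,\cdot)$. Moreover,

$$\bar D\big(\psi-F(S^+,\cdot)\big)=\mu\big(z_{G_w}(z_S-\hat p)\big)\le3n^{-6}+n^{-5r}(1+n^{4r})+n^{-r}\le6n^{-6}.$$

With $c=\psi(\emptyset)\ge0$, this says that $E_D[\psi-F(S^+,\cdot)]+c\le12n^{-6}$. Define

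$$\phi_S=\psi+c\Big(\sum_{i\in N}X_i-1\Big).$$

This function vanishes at the empty user and is at least $\psi$ at every other user. Hence $\phi_S\ge F(S^+,\cdot)$, and its expected bias is at most $12n^{-5}\le n^{-2}\le\epsilon/n$.

Expand $\phi_S=\sum_Qc_Qz_Q$. Evaluating at the empty user gives $\sum_Qc_Q=0$, so $\phi_S=-\sum_Qc_QF(Q,\cdot)$, which is the form a plan requires. Each set that occurs is empty, a singleton, or the union of $G_0$, some $G_w$ and a dictionary set. All of these have size at most $k$. Their total number and the coefficients are at most $\exp(\tilde O(\epsilon^{-2}\kappa))$, with constants independent of $D$. □

## 6 Conclusion

A recommender that sees only whether a click occurred can earn a $1-\epsilon$ fraction of the optimal reward on any sequence of users. For fixed $\epsilon$, the logarithm of its additive loss is at most $k^{0.293}\,\mathrm{polylog}\,n$, and at most $O(n^{0.185})$.

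We have no matching lower bound and do not claim that these exponents are optimal. The main open question is whether a loss polynomial in $n$ is possible for each fixed $\epsilon$. Any improvement of the exponent $\sqrt2-1$ in Lemma 5 would carry over to Theorem 1.
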